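\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\title{Upper and lower bounds on the length of tropical solutions to minimax location problems with Chebyshev and rectilinear distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\maketitle

\begin{abstract}
We study how short a direct tropical solution of a weighted minimax location problem with $m$ points in $\mathbb{R}^{n}$ can be. A direct solution is a program without branching that uses maximum, addition and multiplication by arbitrary real constants, and may depend on the weights. For the constrained Chebyshev problem, we replace the known closed form of length $O(n^{3}+m^{2}n^{2})$ by a program of length $O(n^{3}+mn^{2}\log^{3}m)$. Under box constraints the length is $O(mn\log^{3}m)$, which is optimal up to the logarithmic factor. We then show that nearly linear length is impossible for the rectilinear distance in high dimension and for general linear constraints. The unconstrained rectilinear problem with $m\geq2n$ requires length $\Omega(mn^{2}/\log m)$, and the Chebyshev distance from one point to a simplex requires length $\Omega(n^{2}/\log n)$. These lower bounds hold when the weights, or the coefficients of the simplex, are algebraically independent, and also for most integer values of polynomial bit length. They place no restriction on depth, tropical division or constants. In a fixed dimension $n\geq2$, we solve the rectilinear problem by a program of length $O(m^{\lceil(n+1)/2\rceil}\log^{2}m)$.
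\\

\textbf{Key-Words:} tropical optimization, single-facility location problem, Chebyshev and rectilinear distances, straight-line program, lower bound
\\

\textbf{MSC (2020):} 90C24, 90B85, 68Q17, 15A80, 90C47
\end{abstract}

\section{Introduction}

Minimax location problems are among the few problems of constrained optimization that can be solved by explicit formulas. Tropical algebra, in which maximum and addition play the roles of sum and product, is a natural language for such formulas. It yields closed-form solutions of unweighted problems with Chebyshev distance in any dimension and with rectilinear distance in the plane \cite{K14,K17}, and of their weighted counterparts \cite{K20}.

Let $\bm{p}_{j}=(p_{1j},\ldots,p_{nj})^{T}\in\mathbb{R}^{n}$, where $j=1,\ldots,m$, be points with weights $w_{j}>0$, addends $h_{j}$ and distance bounds $d_{j}$. The problem is
\begin{equation}
\begin{aligned}
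&\text{min}&&\max_{1\leq j\leq m}(w_{j}\|\bm{x}-\bm{p}_{j}\|+h_{j});\\
&\text{s.~t.}&&\|\bm{x}-\bm{p}_{j}\|\leq d_{j},\quad j=1,\ldots,m;\\
&&&\bm{x}\in S,
\end{aligned}
\label{P-main}
\end{equation}
where the norm is either Chebyshev, $\|\bm{x}\|_{\infty}=\max_{i}|x_{i}|$, or rectilinear, $\|\bm{x}\|_{1}=\sum_{i}|x_{i}|$. We write $\theta$ for the minimum value.

Krivulin \cite{K20} solves the Chebyshev problem for the set
\begin{equation}
S=\{\bm{x}\mid b_{ik}+c_{k}x_{k}\leq c_{i}x_{i},\ f_{i}\leq x_{i}\leq g_{i},\ 1\leq i,k\leq n\},
\label{E-S}
\end{equation}
where $c_{i}\ne0$, and $b_{ik}=-\infty$ marks an absent constraint. His expression for $\theta$ has terms for every pair of points and takes $O(n^{3}+m^{2}n^{2})$ operations. He proposes to extend the approach to the rectilinear distance in dimension three and higher, and to other constraints. We ask how far these solutions can be shortened, and what the extensions must cost.

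Algorithms that branch and divide by computed quantities solve such problems in time $O(m)$ in fixed dimension \cite{M84}. A tropical solution is more rigid: it applies one fixed sequence of tropical sums, products and real powers to all positions of the points. We call this sequence a \emph{program}. Negative exponents and reuse of intermediate results are allowed. Programs are essentially the max-affine arithmetic programs of \cite{HS24}, and include neural networks with ReLU activation of any depth.

Exponential lower bounds for related functions are known when the exponents are positive \cite{HL,HS26}. Krishnan and Mossel \cite{KM} allow arbitrary real constants and obtain strong bounds for networks of small depth. Counting gives exponential bounds for almost all matroids \cite{BHKL}, but these have no short description. On the other hand, Kolman, Kore\v{c}ek and Tiwary \cite{KKT} show that polynomial-time optimization over an integral polytope always yields programs of polynomial length. They ask whether this fails for some rational polytopes when arbitrary real constants are allowed. As they explain in \cite[Section~8]{KKT}, an exponential bound of Black, Hertrich, Kober, Loho and Stargalla on the number of bits in rational constants says nothing about the number of operations.

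In this paper, we obtain the following results for unrestricted programs.
\begin{enumerate}
\item
The Chebyshev problem with the set \eqref{E-S} has a complete solution of length $O(n^{3}+mn^{2}\log^{3}m)$, and of length $O(mn\log^{3}m)$ if $S$ is a box (Theorem~\ref{T-cheb}). The planar rectilinear problems of \cite{K20} have solutions of length $O(m\log^{3}m)$.
\item
One general linear inequality, added to the bounds $\bm{x}\geq\bm{0}$, raises the length for the Chebyshev problem with a single point from $O(n)$ to $\Omega(n^{2}/\log n)$ (Theorem~\ref{T-simplex}).
\item
In a fixed dimension $n\geq2$, the rectilinear problem in a polyhedron with fixed facet normals is solved by a program of length $O(m^{\lceil(n+1)/2\rceil}\log^{2}m)$, which is $O(m^{2}\log^{2}m)$ for $n=3$ (Theorem~\ref{T-fixed}).
\item
For $m\geq2n$, the unconstrained rectilinear problem requires length $\Omega(mn^{2}/\log m)$ (Theorem~\ref{T-rect}). Thus it is harder than the unconstrained Chebyshev problem by a factor of $\Omega(n/\log^{4}m)$.
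\end{enumerate}

The lower bounds hold for algebraically independent coefficients or weights, and for most integer ones of polynomial bit length. They are polynomial, and so do not settle the question in \cite{KKT}. However, we know of no earlier bound in this model for the value of a linear program that exceeds the number of its nonzero coefficients by a polynomial factor.

For the upper bounds, we locate $\theta$ among the breakpoints of a function of one variable, as in parametric search \cite{M83}, but by a binary search that never branches. We then divide by a slope that depends on the data by means of fast multiplication by a Cauchy matrix \cite{G88}. For the lower bounds, we apply the method of Shoup and Smolensky \cite{SS97}, devised for linear circuits, to the slopes that $\theta$ has in different regions of the data.

\section{Elements of Tropical Computation}

In the $(\max,+)$-algebra, the sum $x\oplus y$, the product $x\otimes y$ and the power $x^{\xi}$ stand for $\max\{x,y\}$, $x+y$ and $\xi x$. A \emph{program} is a finite sequence of instructions of these three types. Each operand is an input, a real constant or the result of an earlier instruction, and each \emph{exponent} $\xi$ is a real constant. The \emph{length} is the number of instructions. Subtraction (tropical division) and minimum take $O(1)$ instructions. Below we use conventional notation, and logarithms are to base $2$. We assume $m\geq2$ in asymptotic bounds.

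For problem \eqref{P-main}, the program may depend on $m$, $n$, the weights $w_{j}$ and the coefficients of $\bm{x}$ in the inequalities that define $S$. In the case of \eqref{E-S}, these are the numbers $c_{i}$ and the positions of the finite $b_{ik}$. All other data are inputs. The result must be exact whenever the constraints are consistent. The closed forms in \cite{K20} are programs in this sense.

We need three known results. The first is the algorithm of Gerasoulis \cite{G88}.

\begin{lemma}\label{L-cauchy}
Let $(\alpha_{j})$ and $(\beta_{l})$ be lists of at most $N$ positive constants each, where $N\geq2$. Then all the sums $y_{l}=\sum_{j}z_{j}/(\alpha_{j}+\beta_{l})$ are computed from the inputs $z_{j}$ by a program of length $O(N\log^{2}N)$.
\end{lemma}

To see that the algorithm multiplies only by constants, write $y_{l}=Z(\beta_{l})/H(\beta_{l})$ with $H(X)=\prod_{j}(X+\alpha_{j})$ and $Z(X)=H(X)\sum_{j}z_{j}/(X+\alpha_{j})$. Halving the list gives the recursion $Z=Z_{1}H_{2}+Z_{2}H_{1}$, where $H_{1}$ and $H_{2}$ are fixed. The values $Z(\beta_{l})$ come from a tree of remainders modulo fixed polynomials, and each remainder takes two multiplications by fixed polynomials \cite[Chapters~8--10]{GG}. These are done by the fast Fourier transform, with complex numbers stored as pairs of reals.

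The \emph{zero pattern} of a list of polynomials at a point is the set of those polynomials that vanish there. The next two facts are from \cite{RBG} and \cite{S80}.

\begin{lemma}\label{L-patterns}
A list of $E$ real polynomials of degree at most $d$ in $N$ variables has at most $\binom{Ed+N}{N}\leq(Ed+1)^{N}$ zero patterns on $\mathbb{R}^{N}$.
\end{lemma}

\begin{lemma}\label{L-schwartz}
For a finite set $W\subset\mathbb{R}$, a nonzero polynomial of degree at most $d$ in $N$ variables vanishes on at most a fraction $d/|W|$ of $W^{N}$.
\end{lemma}

In the rest of the paper, each statement is preceded by its proof.

\section{Evaluation of a Maximum of Fractions}

The costly part of a weighted solution is a function of the form
\begin{equation}
R=\max_{1\leq j_{1},\ldots,j_{k}\leq m}\frac{a_{1j_{1}}+\cdots+a_{kj_{k}}}{v_{1j_{1}}+\cdots+v_{kj_{k}}},
\label{E-R}
\end{equation}
where the $a_{ij}$ are inputs, the $v_{ij}$ are positive constants and $k$ is fixed. The number $R$ is the only root of the strictly decreasing function
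\begin{equation}
A_{1}(t)+\cdots+A_{k}(t),\qquad A_{i}(t)=\max_{1\leq j\leq m}(a_{ij}-v_{ij}t).
\label{E-A}
\end{equation}
We first find such a root when the breakpoints are available, and then compute the breakpoints by the same procedure.

\subsection{Root of a Function with Known Breakpoints}

Let $k\geq2$ be fixed, and let $G=G_{1}+\cdots+G_{k}$ be a function of $t\in\mathbb{R}$ that depends on the inputs. We make the following assumptions.
\begin{enumerate}
\item[(a)]
For each $i$, numbers $\tau_{i1}\leq\cdots\leq\tau_{i,m_{i}-1}$ have been computed, where $m_{i}\leq m$. We put $\tau_{i0}=-\infty$ and $\tau_{im_{i}}=+\infty$.
\item[(b)]
The function $G_{i}$ is continuous and has slope $-u_{ij}$ on $(\tau_{i,j-1},\tau_{ij})$, where $u_{ij}>0$ is a constant. Some of these intervals may be empty.
\item[(c)]
The value of $G$ at any computed point is obtained by $O(m)$ instructions.
\end{enumerate}

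Put $\gamma=\sum_{i}\min_{j}u_{ij}$ and $\Gamma=\sum_{i}\max_{j}u_{ij}$. All slopes of $G$ lie in $[-\Gamma,-\gamma]$, so $G$ has a unique root $t^{\ast}$. For every $t$, the root lies between the numbers
\begin{equation*}
t'=t+G(t)/\Gamma,\qquad t''=t+G(t)/\gamma.
\end{equation*}
These numbers are on the same side of $t$, or both equal $t$. Hence $t$ is never strictly between them.

We maintain an interval $[L,U]$ that contains $t^{\ast}$, starting with the interval between $t'$ and $t''$ for $t=0$. To \emph{probe} a point $t$ is to replace $L$ and $U$ by
\begin{equation*}
\max\{L,\min\{t',t''\}\},\qquad\min\{U,\max\{t',t''\}\}.
\end{equation*}
A probe takes $O(m)$ instructions, keeps $t^{\ast}$ in $[L,U]$, and permanently excludes $t$ from the open interval $(L,U)$.

We now exclude all breakpoints by $O(\log m)$ probes. Fix $i$ with $m_{i}\geq2$, and let $e$ decrease from $\lfloor\log(m_{i}-1)\rfloor$ to $0$. Suppose that $(L,U)$ contains no $\tau_{ij}$ with $j$ divisible by $2^{e+1}$, which is vacuously true at the start. Between two odd multiples of $2^{e}$ there is an even one, and the list is sorted. Therefore at most one index $j$ divisible by $2^{e}$ has $\tau_{ij}\in(L,U)$. Compute
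\begin{equation*}
\delta=\max_{\substack{1\leq j<m_{i}\\2^{e}\mid j}}\min\{\tau_{ij}-L,\ U-\tau_{ij}\}.
\end{equation*}
If such an index exists, its term is the only positive one, and so $\tau_{ij}$ equals $L+\delta$ or $U-\delta$. We compute these two points and then probe both. In every case, $(L,U)$ now contains no $\tau_{ij}$ with $j$ divisible by $2^{e}$. After doing this for all $e$ and $i$, at a cost of $O(m\log m)$ instructions, we have an interval $(L,U)$ free of breakpoints.

It remains to divide $G(L)$ by the absolute value of the slope on this interval. This slope depends on the inputs, so it cannot serve as an exponent. We compute the lengths
\begin{equation*}
\rho_{ij}=\max\{0,\ \min\{U,\tau_{ij}\}-\max\{L,\tau_{i,j-1}\}\},
\end{equation*}
where infinite operands are omitted. Put $\kappa=\lceil k/2\rceil$. For tuples $J=(j_{1},\ldots,j_{\kappa})$ and $K=(j_{\kappa+1},\ldots,j_{k})$, define
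\begin{equation*}
\alpha_{J}=\sum_{i\leq\kappa}u_{ij_{i}},\qquad
\beta_{K}=\sum_{i>\kappa}u_{ij_{i}},\qquad
\rho_{J}=\min_{i\leq\kappa}\rho_{ij_{i}},\qquad
\rho'_{K}=\min_{i>\kappa}\rho_{ij_{i}}.
\end{equation*}
Using a minimum as a switch, in the manner of \cite[Section~3.1]{KKT}, we compute
\begin{equation*}
z_{J}=\min\{G(L),\Gamma\rho_{J}\},\qquad
y_{K}=\sum_{J}\frac{z_{J}}{\alpha_{J}+\beta_{K}},
\end{equation*}
and claim that
\begin{equation}
t^{\ast}=L+\sum_{K}\min\{y_{K},\rho'_{K}\}.
\label{E-root}
\end{equation}

If $L=U$, then $L=t^{\ast}$ and every term of the sum is zero. Let $L<U$. For each $i$, one of the $\rho_{ij}$ equals $U-L$ and the others vanish. Let $J^{\ast}$ and $K^{\ast}$ be the tuples of indices so selected. Then
\begin{equation*}
0\leq G(L)=(\alpha_{J^{\ast}}+\beta_{K^{\ast}})(t^{\ast}-L)\leq\Gamma(U-L).
\end{equation*}
Thus $z_{J^{\ast}}=G(L)$ and all other $z_{J}$ are zero. It follows that every $y_{K}$ is nonnegative and that $y_{K^{\ast}}=t^{\ast}-L\leq U-L$. The term of $K^{\ast}$ in \eqref{E-root} is therefore $t^{\ast}-L$, and the other terms vanish, as claimed.

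There are at most $m^{\kappa}$ tuples of each kind. Evaluating the $y_{K}$ by Lemma~\ref{L-cauchy}, we reach the following conclusion.

\begin{lemma}\label{L-root}
For fixed $k\geq2$, under assumptions (a)--(c), the root of $G$ is computed by $O(m^{\lceil k/2\rceil}\log^{2}m)$ further instructions.
\end{lemma}

\subsection{Computation of the Breakpoints}

Consider one function $A(t)=\max_{j}(a_{j}-v_{j}t)$. Lines of equal slope are merged by taking the maximum of their intercepts, so we may assume $v_{1}>\cdots>v_{m}$. For $1\leq j<m$, the function
\begin{equation*}
\Delta_{j}(t)=\max_{r\leq j}(a_{r}-v_{r}t)-\max_{r>j}(a_{r}-v_{r}t)
\end{equation*}
has only negative slopes. Let $\tau_{j}$ be its root. Then $t<\tau_{j}$ means that all lines attaining $A(t)$ have indices at most $j$, and $t>\tau_{j}$ means that they all have indices greater than $j$. Consequently, $\tau_{1}\leq\cdots\leq\tau_{m-1}$, and $A$ has slope $-v_{j}$ on $(\tau_{j-1},\tau_{j})$.

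Take $j=\lfloor m/2\rfloor$. Let $A'$ and $A''$ be the maxima of the lines with $r\leq j$ and with $r>j$. Suppose that their breakpoints $\tau'_{r}$ for $r<j$, and $\tau''_{r}$ for $r>j$, defined in the same way, have been computed recursively. With $\mu=(v_{j}+v_{j+1})/2$, we write
\begin{equation*}
\Delta_{j}(t)=(A'(t)+\mu t)+(-A''(t)-\mu t).
\end{equation*}
The two summands have the negative slopes $\mu-v_{r}$ for $r\leq j$, and $v_{r}-\mu$ for $r>j$. Lemma~\ref{L-root} with $k=2$ gives $\tau_{j}$ in $O(m\log^{2}m)$ instructions.

Let $r<j$. All lines attaining $A(t)$ have indices at most $r$ exactly when they have indices at most $j$ and all lines attaining $A'(t)$ have indices at most $r$. A symmetric statement holds for $r>j$. Hence
\begin{equation*}
\tau_{r}=\min\{\tau'_{r},\tau_{j}\}\quad(r<j),\qquad
\tau_{r}=\max\{\tau''_{r},\tau_{j}\}\quad(r>j).
\end{equation*}
The recursion has $O(\log m)$ levels, and so yields all breakpoints in $O(m\log^{3}m)$ instructions.

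We do this for each $A_{i}$ and apply Lemma~\ref{L-root} to the sum \eqref{E-A}. Since the case $k=1$ is immediate, we have proved the next result.

\begin{theorem}\label{T-R}
For fixed $k$ and any positive constants $v_{ij}$, the function \eqref{E-R} is computed by a program of length $O(m\log^{3}m+m^{\lceil k/2\rceil}\log^{2}m)$.
\end{theorem}

\section{Lower Bounds from Slopes}

By a \emph{slope} of a function $F$ of several inputs we mean the right derivative at $\varepsilon=0$ of $F(\bm{y}\pm\varepsilon\bm{e}_{i})$, where $\bm{e}_{i}$ is a coordinate vector and the argument stays in the domain of $F$ for small $\varepsilon\geq0$.

Suppose that a program computes $F$. For small $\varepsilon\geq0$, each intermediate result is an affine function of $\varepsilon$, and each maximum coincides with one of its operands. Retain this operand and discard the other. Up to sign, the slope is then a sum, over the remaining chains of instructions from the input $y_{i}$ to the output, of the products of the exponents along the chain. No chain visits an instruction twice, which gives the following lemma.

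\begin{lemma}\label{L-slope}
Every slope of a function computed by a program is the value, at the exponents of the program, of an integer polynomial of degree at most one in each variable. This polynomial is determined by the types of the instructions, the connections between them, the direction $\pm\bm{e}_{i}$ and a choice of one operand in each maximum.
\end{lemma}

Let $F_{\bm{v}}$ be a family of functions indexed by positive vectors $\bm{v}\in\mathbb{R}^{N}$, and let $1\leq q<N$. We say that the family has \emph{type} $(q,D)$ if there is a set $\mathcal{L}$ of $D$ distinct linear forms in $v_{q+1},\ldots,v_{N}$, with nonnegative integer coefficients, such that for every $\bm{v}$ all the numbers
\begin{equation*}
\frac{1}{v_{j}+\ell(\bm{v})},\qquad j=1,\ldots,q,\quad\ell\in\mathcal{L},
\end{equation*}
are slopes of $F_{\bm{v}}$. For such a family, we put
\begin{equation}
s_{0}=\frac{q\log D}{\log(q+1)}.
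\label{E-s0}
\end{equation}

\subsection{Algebraically Independent Parameters}

Following the idea of \cite{SS97}, we consider products of slopes. With indeterminates $\bm{V}=(V_{i})$, the $D^{q}$ rational functions
\begin{equation}
\prod_{j=1}^{q}\frac{1}{V_{j}+\ell_{j}(\bm{V})},\qquad(\ell_{1},\ldots,\ell_{q})\in\mathcal{L}^{q},
\label{E-products}
\end{equation}
are linearly independent. Indeed, multiply a vanishing linear combination by $\prod_{j}(V_{j}+\ell_{j}^{\ast})$ and substitute $V_{j}=-\ell_{j}^{\ast}$ for all $j\leq q$. The forms are distinct and do not involve $V_{1},\ldots,V_{q}$, so only the coefficient of $(\ell_{1}^{\ast},\ldots,\ell_{q}^{\ast})$ remains, and it must be zero.

Let the entries of $\bm{v}$ be algebraically independent over $\mathbb{Q}$. Then the values of \eqref{E-products} at $\bm{v}$ are linearly independent over $\mathbb{Q}$. Suppose that a program for $F_{\bm{v}}$ has $s$ instructions with irrational exponents $\xi_{1},\ldots,\xi_{s}$. By Lemma~\ref{L-slope}, each product of $q$ slopes is a rational linear combination of the ordinary products $\xi_{1}^{e_{1}}\cdots\xi_{s}^{e_{s}}$ with $0\leq e_{i}\leq q$. Therefore $D^{q}\leq(q+1)^{s}$, that is, $s\geq s_{0}$.

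\subsection{Parameters from a Finite Set}

The above argument gives nothing when $\bm{v}$ is rational. To cover this case, we show that all vectors $\bm{v}$ with short programs lie on a limited number of hypersurfaces.

Let $Q\geq2$ be an upper bound for $N$, for the number of inputs and for $q\log D$. Let $s$ be the largest integer less than $s_{0}$, so that $s\leq Q$ and $(q+1)^{s}<D^{q}$. Call $\bm{v}$ \emph{exceptional} if $F_{\bm{v}}$ has a program of length at most $s$.

We assign an indeterminate $X_{i}$ to the exponent of the $i$th instruction, if it has one. Let $\mathcal{P}$ be the set of all polynomials in $\bm{X}=(X_{1},\ldots,X_{s})$ that arise in Lemma~\ref{L-slope} from programs of length at most $s$. The values of constant operands do not affect these polynomials, so there are $O(Q^{2})$ choices per instruction, and $|\mathcal{P}|\leq2^{O(Q\log Q)}$. Consider the list
\begin{equation}
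(V_{j}+\ell(\bm{V}))P(\bm{X})-1,\qquad j\leq q,\quad\ell\in\mathcal{L},\quad P\in\mathcal{P}.
\label{E-list}
\end{equation}
It consists of $2^{O(Q\log Q)}$ polynomials of degree at most $Q+1$ in at most $2Q$ variables. By Lemma~\ref{L-patterns}, it has $2^{O(Q^{2}\log Q)}$ zero patterns.

Let $\bm{v}$ be exceptional, and let $\bm{\xi}\in\mathbb{R}^{s}$ list the exponents of its program, with zeros in unused positions. For each pair $(j,\ell)$, the zero pattern at $(\bm{v},\bm{\xi})$ contains a polynomial \eqref{E-list} with some $P=P_{j\ell}$. We fix the choice of the $P_{j\ell}$ once for each such pattern.

The $D^{q}$ products $P_{1\ell_{1}}\cdots P_{q\ell_{q}}$ belong to a space of polynomials of dimension $(q+1)^{s}<D^{q}$. So they satisfy a nontrivial linear relation, which we also fix for the pattern. Substituting $\bm{\xi}$, we find that the same linear combination of the functions \eqref{E-products} vanishes at $\bm{v}$. These functions are linearly independent. Clearing denominators thus gives a nonzero polynomial in $\bm{V}$, of degree at most $qD\leq Q2^{Q}$, that vanishes at $\bm{v}$ and depends only on the pattern.

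By Lemma~\ref{L-schwartz}, the exceptional vectors form at most a fraction $2^{O(Q^{2}\log Q)}/|W|$ of $W^{N}$, for any finite set $W$ of positive reals. We collect both cases in one statement.

\begin{theorem}\label{T-lower}
Let $F_{\bm{v}}$ be a family of type $(q,D)$, and let $s_{0}$ be given by \eqref{E-s0}.
\begin{enumerate}
\item
If the entries of $\bm{v}$ are algebraically independent, then every program for $F_{\bm{v}}$ has at least $s_{0}$ instructions with irrational exponents.
\item
Let $Q$ be no less than $N$, the number of inputs, $q\log D$ and a suitable absolute constant. Let $W$ be a finite set of at least $2^{Q^{3}}$ positive reals. Then, for all but at most a fraction $2^{-Q}$ of the vectors $\bm{v}\in W^{N}$, every program for $F_{\bm{v}}$ has length at least $s_{0}$.
\end{enumerate}
\end{theorem}

\section{Bounds for Chebyshev Distance}

\subsection{Solution of Nearly Linear Length}

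Consider the Chebyshev problem \eqref{P-main} with the set \eqref{E-S}, and assume that the constraints are consistent. Let $b_{ik}^{\ast}$ be the entries of the tropical Kleene star $\bm{B}^{\ast}=\bm{I}\oplus\bm{B}\oplus\cdots\oplus\bm{B}^{n-1}$ of $\bm{B}=(b_{ik})$. Put
\begin{gather*}
v_{ij}=|c_{i}|/w_{j},\qquad a_{ij}^{\pm}=v_{ij}h_{j}\pm c_{i}p_{ij},\\
s_{i}=\max\{\max_{j}(c_{i}p_{ij}-|c_{i}|d_{j}),\ \min\{c_{i}f_{i},c_{i}g_{i}\}\},\\
t_{i}=\min\{\min_{j}(c_{i}p_{ij}+|c_{i}|d_{j}),\ \max\{c_{i}f_{i},c_{i}g_{i}\}\}.
\end{gather*}
In this notation, \cite[Theorem~5 and Corollary~6]{K20} state that
\begin{equation}
\theta=\max_{i,k}\max\left\{
\max_{j,l}\frac{b_{ik}^{\ast}+a_{ij}^{-}+a_{kl}^{+}}{v_{ij}+v_{kl}},\
\max_{j}\frac{b_{ik}^{\ast}+a_{ij}^{-}+s_{k}}{v_{ij}},\
\max_{l}\frac{b_{ik}^{\ast}-t_{i}+a_{kl}^{+}}{v_{kl}}
\right\},
\label{E-theta}
\end{equation}
and that the optimal points are exactly those with $c_{i}x_{i}=\max_{k}(b_{ik}^{\ast}+u_{k})$, where
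\begin{equation}
\max\{s_{k},\max_{j}(a_{kj}^{+}-v_{kj}\theta)\}\leq u_{k}\leq
\min_{i}\left(\min\{t_{i},\min_{j}(v_{ij}\theta-a_{ij}^{-})\}-b_{ik}^{\ast}\right).
\label{E-u}
\end{equation}

The positions of the finite entries of $\bm{B}^{\ast}$ are known in advance. Let $\nu$ be their number, so that $n\leq\nu\leq n^{2}$. The Floyd--Warshall recursion computes these entries in $O(n^{3})$ instructions, and the numbers $a_{ij}^{\pm}$, $s_{i}$ and $t_{i}$ take $O(mn)$. For each of the $\nu$ relevant pairs $(i,k)$, the first term in \eqref{E-theta} has the form \eqref{E-R} with the two groups of inputs $b_{ik}^{\ast}+a_{ij}^{-}$ and $a_{kl}^{+}$. By Theorem~\ref{T-R}, it takes $O(m\log^{3}m)$ instructions, while the other two terms take $O(m)$. Finally, \eqref{E-u} takes $O(mn+\nu)$ instructions. If $S$ is a box, then $\bm{B}^{\ast}=\bm{I}$ need not be computed and $\nu=n$.

\begin{theorem}\label{T-cheb}
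For any weights $w_{j}>0$ and coefficients $c_{i}\ne0$, the minimum value and the bounds \eqref{E-u}, which describe all solutions of the Chebyshev problem \eqref{P-main} with the set \eqref{E-S}, are computed by a program of length $O(n^{3}+mn^{2}\log^{3}m)$. If $S$ is a box, then length $O(mn\log^{3}m)$ suffices.
\end{theorem}

The second bound also holds without constraints, when the terms with $s_{k}$ and $t_{i}$ are dropped. It is optimal up to the factor $\log^{3}m$, since $\theta$ depends on all $mn$ coordinates of the points.

In the plane, the substitution $y_{1}=x_{1}+x_{2}$, $y_{2}=x_{2}-x_{1}$ turns the rectilinear norm into the Chebyshev norm, and a rectangle tilted by $45^{\circ}$ into a box. A strip of fixed direction becomes a pair of inequalities of the kinds present in \eqref{E-S}. This covers the rectilinear problems of \cite{K20}.

\begin{corollary}
The planar rectilinear problem \eqref{P-main} in the intersection of a rectangle tilted by $45^{\circ}$ and a strip of fixed direction has a complete solution of length $O(m\log^{3}m)$.
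\end{corollary}

Note that the reuse of intermediate results is essential here. In a program without reuse, each occurrence of an input has just one chain to the output. The number of occurrences is therefore at least the dimension of the rational span of the slopes; compare \cite{KM}. Take the unconstrained problem on the line with zero addends, and put $v_{j}=1/w_{j}$. At $p_{j}=v_{j}$, $p_{l}=-v_{l}$, with the other points at the origin, $\theta$ has the slope $1/(v_{j}+v_{l})$. For algebraically independent weights these slopes are linearly independent over $\mathbb{Q}$, because their poles are distinct. So at least $m(m-1)/2$ occurrences are needed.

\subsection{Location in a Simplex}

We now admit one inequality that does not have the form \eqref{E-S}. Given positive constants $v_{1},\ldots,v_{n}$, where $n\geq2$, and inputs $\bm{p}\in\mathbb{R}^{n}$ and $g\geq0$, consider the problem
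\begin{equation}
\begin{aligned}
&\text{min}&&\|\bm{x}-\bm{p}\|_{\infty};\\
&\text{s.~t.}&&v_{1}x_{1}+\cdots+v_{n}x_{n}\leq g,\quad\bm{x}\geq\bm{0}.
\end{aligned}
\label{P-simplex}
\end{equation}
It is a linear program with $O(n)$ nonzero coefficients. Without the first constraint, its minimum is $\max\{0,-p_{1},\ldots,-p_{n}\}$.

Take a nonempty set $J$ of indices and put $\Lambda=\sum_{i\in J}v_{i}$. Let $p_{i}=2$ for $i\in J$ and $p_{i}=0$ otherwise, and let $g=\Lambda-\varepsilon$ with $0\leq\varepsilon\leq\Lambda$. An optimal point has $x_{i}\geq2-\theta$ for $i\in J$. Hence $\Lambda(2-\theta)\leq\Lambda-\varepsilon$, that is, $\theta\geq1+\varepsilon/\Lambda$. This bound is attained by $x_{i}=1-\varepsilon/\Lambda$ for $i\in J$ and $x_{i}=0$ otherwise. Thus $1/\Lambda$ is a slope.

Let $J$ consist of one index $j\leq\lceil n/2\rceil$ and any set of indices greater than $\lceil n/2\rceil$. This shows that the minimum value is a family of type $(\lceil n/2\rceil,2^{\lfloor n/2\rfloor})$. Theorem~\ref{T-lower} with $Q=n^{2}$ yields the following bound.

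\begin{theorem}\label{T-simplex}
If $v_{1},\ldots,v_{n}$ are algebraically independent, then every program for the minimum value in problem \eqref{P-simplex} has length at least
\begin{equation*}
\frac{\lfloor n^{2}/4\rfloor}{\log n}.
\end{equation*}
For sufficiently large $n$, the same holds for all but at most a fraction $2^{-n^{2}}$ of the integer vectors with $1\leq v_{i}\leq2^{n^{6}}$.
\end{theorem}

A ReLU network is a program whose length is proportional to the number of its connections. In these terms, the result reads as follows.

\begin{corollary}
For coefficients as in Theorem~\ref{T-simplex}, a ReLU network of any depth and with any real weights that exactly computes the minimum value in problem \eqref{P-simplex} has $\Omega(n^{2}/\log n)$ connections.
\end{corollary}

\section{Bounds for Rectilinear Distance}

Throughout this section, $v_{j}=1/w_{j}$. We use the identity $\|\bm{x}\|_{1}=\max_{\bm{\sigma}}\bm{\sigma}^{T}\bm{x}$, where $\bm{\sigma}$ ranges over $\{-1,1\}^{n}$.

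\subsection{Solution in Fixed Dimension}

Fix $n\geq2$ and a real matrix $\bm{C}$, and let $S=\{\bm{x}\mid\bm{C}\bm{x}\leq\bm{g}\}$, where the product is the ordinary one and $\bm{g}$ is an input. Define
\begin{equation*}
A_{\bm{\sigma}}(t)=\max_{1\leq j\leq m}(v_{j}h_{j}-\bm{\sigma}^{T}\bm{p}_{j}-v_{j}t).
\end{equation*}
A point $\bm{x}$ is feasible and has objective value at most $t$ if and only if, for all $\bm{\sigma}$,
\begin{equation*}
\bm{\sigma}^{T}\bm{x}\leq-A_{\bm{\sigma}}(t),\qquad
\bm{\sigma}^{T}\bm{x}\leq\min_{j}(\bm{\sigma}^{T}\bm{p}_{j}+d_{j}),\qquad
\bm{C}\bm{x}\leq\bm{g}.
\end{equation*}
This is a system $\bm{M}\bm{x}\leq\bm{b}(t)$ whose matrix depends only on $n$ and $\bm{C}$. By the Farkas lemma, it is solvable if and only if $\bm{\lambda}^{T}\bm{b}(t)\geq0$ for a generator $\bm{\lambda}$ of each extreme ray of the cone $\{\bm{\lambda}\geq\bm{0}\mid\bm{M}^{T}\bm{\lambda}=\bm{0}\}$. There are $O(1)$ rays, and each generator has at most $n+1$ nonzero entries.

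Each condition has the form $\sum_{\bm{\sigma}}\lambda_{\bm{\sigma}}A_{\bm{\sigma}}(t)\leq\beta$, where $\beta$ does not depend on $t$ and takes $O(m)$ instructions. If all $\lambda_{\bm{\sigma}}$ vanish, the condition holds because the constraints are consistent. Otherwise, we absorb the factors $\lambda_{\bm{\sigma}}$ into the maxima and $-\beta$ into one of them. By \eqref{E-A}, the condition becomes $t\geq R$, with $R$ of the form \eqref{E-R} and $k\leq n+1$. The value $\theta$ is the largest of these numbers $R$, and Theorem~\ref{T-R} applies to each of them.

The system $\bm{M}\bm{x}\leq\bm{b}(\theta)$ describes the optimal set, which is nonempty and bounded. Fourier--Motzkin elimination bounds each $x_{i}$ by fixed linear forms in $\bm{b}(\theta)$ and $x_{1},\ldots,x_{i-1}$. Setting each coordinate in turn to the largest of its lower bounds gives an optimal point in $O(1)$ further instructions.

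\begin{theorem}\label{T-fixed}
Fix $n\geq2$ and $\bm{C}$. For any positive weights, the minimum value and an optimal point in the rectilinear problem \eqref{P-main} with $S=\{\bm{x}\mid\bm{C}\bm{x}\leq\bm{g}\}$ are computed by a program of length $O(m^{\lceil(n+1)/2\rceil}\log^{2}m)$.
\end{theorem}

\subsection{Lower Bound in Arbitrary Dimension}

Finally, we consider the problem without addends or constraints,
\begin{equation}
\min_{\bm{x}\in\mathbb{R}^{n}}\ \max_{1\leq j\leq m}w_{j}\|\bm{x}-\bm{p}_{j}\|_{1}.
\label{P-rect}
\end{equation}
Let $k\geq1$ satisfy $3k+1\leq n$ and $3k+2\leq m$, and put $q=m-3k-1$. We show that the minimum value is a family of type $(q,2^{k^{2}})$. To this end, we first construct many sign matrices with prescribed kernels.

Given a $(k\times k)$-matrix $(\chi_{ir})$ of zeros and ones, consider the $3k+1$ equations
\begin{equation}
\begin{aligned}
\alpha_{0}+\cdots+\alpha_{r-1}-\beta_{r}&=0,&&r=1,\ldots,k;\\
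\alpha_{r}-\beta_{r}&=0,&&r=1,\ldots,k;\\
\alpha_{0}+\chi_{i1}\alpha_{1}+\cdots+\chi_{ik}\alpha_{k}-\mu_{i}&=0,&&i=1,\ldots,k;\\
\zeta+\sum_{r=0}^{k}\alpha_{r}-\sum_{r=1}^{k}\beta_{r}-\sum_{i=1}^{k}\mu_{i}&=0
\end{aligned}
\label{E-system}
\end{equation}
in $3k+2$ unknowns. The value of $\alpha_{0}$ determines all the others. Hence the solutions are the multiples of the nonnegative integer vector $\bm{\lambda}$ with the entries
\begin{equation*}
\alpha_{0}=1,\qquad\alpha_{r}=\beta_{r}=2^{r-1},\qquad
\mu_{i}=1+\sum_{r=1}^{k}\chi_{ir}2^{r-1},\qquad\zeta=\sum_{i=1}^{k}\mu_{i}-1.
\end{equation*}
Different matrices $(\chi_{ir})$ give different vectors $(\mu_{1},\ldots,\mu_{k})$.

The row $\bm{\eta}$ of coefficients of the last equation has entries $\pm1$. In any other row $\bm{\varphi}$ of \eqref{E-system}, each nonzero entry equals the corresponding entry of $\bm{\eta}$. So $\bm{\eta}-2\bm{\varphi}$ also has entries $\pm1$. We replace every such $\bm{\varphi}$ by $\bm{\eta}-2\bm{\varphi}$, and repeat $\bm{\eta}$ until there are $n$ rows. The result is a matrix with entries $\pm1$ whose kernel is spanned by $\bm{\lambda}$.

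Now fix $j\leq q$. Give the column of $\alpha_{0}$ the label $j$, and give the other columns the labels $q+1,\ldots,m$ in a fixed order. Denote the set of labels by $J$ and the columns by $\bm{\sigma}_{r}$. Then $\lambda_{j}=1$, and
\begin{equation*}
\sum_{r\in J}\lambda_{r}\bm{\sigma}_{r}=\bm{0},\qquad
\Lambda:=\sum_{r\in J}\lambda_{r}v_{r}=v_{j}+\ell(\bm{v}),\qquad
\ell(\bm{v})=\sum_{r>q}\lambda_{r}v_{r}.
\end{equation*}
As $(\chi_{ir})$ varies, we get $2^{k^{2}}$ distinct forms $\ell$, and they do not depend on $j$.

It remains to show that $1/\Lambda$ is a slope. Put $\bm{p}_{r}=v_{r}\bm{\sigma}_{r}/n$ for $r\in J$ and $\bm{p}_{r}=\bm{0}$ otherwise, and then move the first coordinate of $\bm{p}_{j}$ away from zero by $\varepsilon\geq0$. With the Kronecker symbol $\delta_{rj}$, we have $\bm{\sigma}_{r}^{T}\bm{p}_{r}=v_{r}+\varepsilon\delta_{rj}$ for $r\in J$. An optimal point $\bm{x}$ satisfies
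\begin{equation*}
v_{r}\theta\geq\|\bm{p}_{r}-\bm{x}\|_{1}\geq v_{r}+\varepsilon\delta_{rj}-\bm{\sigma}_{r}^{T}\bm{x},\qquad r\in J.
\end{equation*}
Adding these inequalities with the multipliers $\lambda_{r}\geq0$ gives $\theta\geq1+\varepsilon/\Lambda$.

For the reverse inequality, consider the equations
\begin{equation*}
\bm{\sigma}_{r}^{T}\bm{z}=\delta_{rj}-v_{r}/\Lambda,\qquad r\in J.
\end{equation*}
Their right-hand side is orthogonal to $\bm{\lambda}$, which spans all linear relations among the $\bm{\sigma}_{r}$. So a solution $\bm{z}$ exists. Take $\bm{x}=\varepsilon\bm{z}$. For small $\varepsilon$ and $r\in J$, the vector $\bm{p}_{r}-\bm{x}$ has the signs of $\bm{\sigma}_{r}$, and therefore
\begin{equation*}
w_{r}\|\bm{p}_{r}-\bm{x}\|_{1}=w_{r}\bm{\sigma}_{r}^{T}(\bm{p}_{r}-\bm{x})=1+\varepsilon/\Lambda.
\end{equation*}
The weighted distances to the points with $r\notin J$ tend to zero with $\varepsilon$. Thus $\theta=1+\varepsilon/\Lambda$ for small $\varepsilon\geq0$, and the family has type $(q,2^{k^{2}})$.

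We apply Theorem~\ref{T-lower} with $Q=mn^{2}$, taking for $W$ the reciprocals of the integers from $1$ to $2^{Q^{3}}$. This proves the main lower bound.

\begin{theorem}\label{T-rect}
Let $k\geq1$, $n\geq3k+1$ and $m\geq3k+2$. If the weights are algebraically independent, then every program for the minimum value in problem \eqref{P-rect} has length at least
\begin{equation}
\frac{(m-3k-1)k^{2}}{\log(m-3k)}.
\label{E-bound}
\end{equation}
If $Q=mn^{2}$ is sufficiently large, the same holds for all but at most a fraction $2^{-Q}$ of the integer weight vectors with $1\leq w_{j}\leq2^{Q^{3}}$.
\end{theorem}

Choosing $k=\lfloor(n-1)/3\rfloor$ and comparing with Theorem~\ref{T-cheb}, we separate the two distances.

\begin{corollary}
Let $n\geq4$ and $m\geq2n$, and let the weights be as in Theorem~\ref{T-rect}. The minimum value in the unconstrained problem requires programs of length $\Omega(mn^{2}/\log m)$ for the rectilinear distance, whereas length $O(mn\log^{3}m)$ suffices for the Chebyshev distance.
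\end{corollary}

For algebraically independent weights, \eqref{E-bound} bounds the number of irrational exponents alone. Evaluating the objective function at a given point uses only $m$ of them. Hence a program that outputs an optimal point instead of $\theta$ obeys the bound \eqref{E-bound} reduced by $m$.

\section{Conclusions}

We have studied the length of direct solutions to weighted minimax location problems when all tropical operations, including division and arbitrary real powers, are available. The enumeration of pairs of points in the known solutions can be avoided. For the Chebyshev distance, and for the rectilinear problems in a planar strip, the dependence on the number of points is linear up to a factor $\log^{3}m$. The rectilinear problem in dimension three has a solution of nearly quadratic length.

In high dimension, both extensions proposed in \cite{K20} have an unavoidable cost. Passing to the rectilinear distance with $m\geq2n$ polynomial in $n$, or adding one general linear inequality to the problem with a single point, multiplies the length by at least $n$, up to logarithmic factors. We have proved this for algebraically independent parameters and for most long integer ones. The bounds are superlinear in the number of real data, not in the number of their binary digits, and they do not cover equal weights.

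It remains open whether problems \eqref{P-simplex} and \eqref{P-rect} have programs of polynomial length, and whether the rectilinear problem in dimension three has one of nearly linear length.

\end{document}
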